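# The parity effect in random binary Toeplitz graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $2d$-regular graph on the $n=2^k-1$ non-zero vectors of $\mathbb F_2^k$ can be obtained from very few random bits by choosing $d$ invertible Toeplitz matrices. Caillat-Grenier observed experimentally that its second eigenvalue depends on the parity of $k$, and left this unexplained.

We show that the adjacency matrix of every such graph commutes with a Fourier transform, whose two eigenspaces have the same dimension exactly when $k$ is odd. We then determine the effect on the second eigenvalue for $n^{1-\gamma}\le d\le n^{1-\varepsilon}$, where $\gamma>0$ is a small absolute constant and $\varepsilon>0$ is fixed. In this range, with high probability, its ratio to the Ramanujan threshold is $1+o(n^{-1/2})$ for odd $k$ and $1+(\frac12+o(1))n^{-1/2}$ for even $k$. In the even case about $\frac{2}{3\pi}n^{1/4}$ eigenvalues violate the Ramanujan bound. The corresponding question for bounded degree remains open.

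## 1 Introduction

The expansion of a regular graph is usually measured by its non-trivial eigenvalues (see the survey [9]). A graph of degree $2d$ is *Ramanujan* if they are all at most $2\sqrt{2d-1}$ in absolute value. Random regular graphs of fixed degree nearly satisfy this bound [7], and about 69% of them do satisfy it [10]. They are, however, expensive to sample and to store.

Caillat-Grenier [6] proposed to replace random permutations by random invertible matrices over a finite field, and then by random invertible Toeplitz matrices, which need only $O(d\log n)$ bits. In his experiments both models come close to the Ramanujan threshold. The Toeplitz model shows one anomaly: over $\mathbb F_2$, its second eigenvalue is larger on average in even dimension than in odd dimension. No explanation is given in [6], and we know of none elsewhere.

We ask whether graphs from Toeplitz matrices have a symmetry that other Schreier graphs lack, and whether it can cost them the Ramanujan property. The answer to both questions is yes. The symmetry is a Fourier transform. It cuts the spectrum into two parts, and in even dimension one part is wider than expected by a factor of about $1+\frac1{2\sqrt n}$.

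This is easy to see on the second moment of the spectrum. It is harder to prove for the extreme eigenvalues, which we do for large degrees only. After normalization, the adjacency matrix is a sum of $d$ independent matrices of norm about $d^{-1/2}$, so the effect is smaller than a single summand. The general theory of such sums [3, 5] gives an error of roughly $d^{-1/6}+n^{-1/4}$ here, and [17] improves the first term to $d^{-1/4}$ for upper bounds. We need the two-sided error $o(n^{-1/2})$, so we prove a sharper edge theorem under additional hypotheses and then verify them for Toeplitz matrices.

Several ideas are borrowed. The use of the Fourier transform on graphs defined by linear maps is classical [8]. Our edge theorem combines the method of random characteristics [1, 15] with a matrix Dyson equation [2] and a barrier argument [4]. High powers of the resolvent serve as a potential, as in [3, 5, 18]. To handle the conditioning on invertibility, we adapt to polynomials the monotonicity and divisor switching arguments of Young's large sieve for rationals [19].

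**Paper content.** Section 2 defines the model and its symmetry (Proposition 1). In Section 3 we first state a weak bound for a large range of degrees (Proposition 2), then the main result on parity (Theorem 1). The latter follows from the edge theorem (Theorem 2) and from the verification of its hypotheses (Proposition 3). The proofs come after the statements.

## 2 Graphs from Toeplitz matrices

### 2.1 The model

A matrix $T=(t_{ij})_{0\le i,j<k}$ is *Toeplitz* if $t_{ij}$ depends only on $j-i$. We work over $\mathbb F_2$ and set $n=2^k-1$. We put $\chi=1$ if $k$ is even and $\chi=0$ if $k$ is odd.

**Definition 1 (Random Toeplitz graph [6]).** Choose $T_1,\dots,T_d$ independently and uniformly among the invertible $k\times k$ Toeplitz matrices. The *random Toeplitz graph* has the non-zero vectors of $\mathbb F_2^k$ as vertices, and an edge $(x,T_ix)$ for every vertex $x$ and every $i$.

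The graph is $2d$-regular and may have loops and multiple edges. Its eigenvalues are $2d=\lambda_1\ge\dots\ge\lambda_n$. Let $\rho(T)$ be the operator $\delta_x\mapsto\delta_{Tx}$ on real functions on $\mathbb F_2^k$. Then $\lambda_2,\dots,\lambda_n$ are the eigenvalues of
$$A=\sum_{i=1}^d\big(\rho(T_i)+\rho(T_i)^{-1}\big)$$
on the space $W$ of functions that vanish at $0$ and have sum zero.

*Remark.* The bound stated for this model in [6] relies on $Tx$ being uniform. This fails for invertible $T$: if $e_0$ is the first basis vector, then $\mathbf P(Te_0=e_0)=2^{1-k}$. We do not use that bound.

### 2.2 A hidden symmetry

Define
$$\langle u,x\rangle=\sum_{i=0}^{k-1}u_ix_{k-1-i}\in\mathbb F_2,\qquad (Uf)(u)=2^{-k/2}\sum_x(-1)^{\langle u,x\rangle}f(x).$$
The operator $U$ is an orthogonal involution. It exchanges $\delta_0$ with the constant function $2^{-k/2}$, so it preserves $W$. Let $W_\pm=\{f\in W:Uf=\pm f\}$.

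**Proposition 1.** *For every invertible Toeplitz matrix $T$ we have $U\rho(T)U=\rho(T)^{-1}$. Hence $A$ preserves $W_+$ and $W_-$. Their dimensions are*
$$N_\pm=\tfrac12\big(2^k-2\pm\chi2^{k/2}\big).$$

*Proof.* The Toeplitz condition gives $\langle u,Tx\rangle=\langle Tu,x\rangle$. So the orthogonal matrix $V=U\rho(T)$, whose entries are $2^{-k/2}(-1)^{\langle u,Tx\rangle}$, is symmetric. Thus $V^2=I$, which is the first claim.

In $\langle x,x\rangle$ the terms cancel in pairs. Nothing remains for even $k$, and the middle coordinate of $x$ remains for odd $k$. Hence $\operatorname{Tr}U=\chi2^{k/2}$. Finally, $U$ has trace zero on $W^\perp$. ∎

## 3 Spectral bounds

All limits are taken as $k\to\infty$.

### 3.1 Weak bound for a large range of degrees

To first order, the symmetry does no harm.

**Proposition 2.** *Fix $\varepsilon>0$. If $d/(\log n)^4\to\infty$ and $d\le n^{1-\varepsilon}$, then with probability tending to one*
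$$\max(\lambda_2,|\lambda_n|)\le(1+o(1))\,2\sqrt{2d-1}.$$

### 3.2 The parity effect for large degrees

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. Fix $\varepsilon>0$ and let $n^{1-\gamma}\le d\le n^{1-\varepsilon}$. Then with probability tending to one, both $\lambda_2$ and $|\lambda_n|$ are equal to*
$$2\sqrt{2d-1}\,\Big(1+\frac{\chi+o(1)}{2\sqrt n}\Big),$$
*and the number of $i\ge2$ with $|\lambda_i|>2\sqrt{2d-1}$ is $\big(\frac{2\chi}{3\pi}+o(1)\big)n^{1/4}$.*

In particular, for these degrees, almost no Toeplitz graph of even dimension is Ramanujan.

### 3.3 Spectral edge of a sum of random matrices

For $N\times N$ matrices we write $\tau=\frac1N\operatorname{Tr}$ and $\|B\|_q=\tau(|B|^q)^{1/q}$. The operator norm is $\|B\|$, and the Frobenius norm is $\|B\|_F=\sqrt N\|B\|_2$. We write $a\lesssim b$ for $a\le O(1)b$, and $a\asymp b$ if this holds in both directions. We write $a\prec b$ for $a\le N^{o(1)}b$, with a deterministic and uniform $o(1)$, and we use $O_\prec$ accordingly. Inequalities between symmetric matrices refer to the positive semidefinite order. Scalars stand for multiples of $I$, and matrix error terms are in operator norm.

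**Definition 2.** Let $\xi$ be a random real symmetric $N\times N$ matrix with $\mathbf E\xi=0$, where $N\to\infty$. Put $\Phi(B)=\mathbf E\,\xi B\xi$ and $S=\Phi(I)$. We call $\xi$ *flat* if, for some constant $c\in(0,\frac14)$:

- **(H1)** $\xi$ takes at most $N^3$ values, $\|\xi\|\lesssim1$, and $\mathbf E(\operatorname{Tr}B\xi)^2\prec\|B\|_2^2$ for all $B$;
- **(H2)** $\tau(S)=1$, $\ c\le S\le2-c$, and $\|S-I\|_F\prec1$;
- **(H3)** $\|\Phi(B)\|_2\le(\frac12+o(1))\|B\|_2$ for all symmetric $B$ of trace zero;
- **(H4)** $\mathbf E\|\Phi(\xi^2)-S\|_2+\mathbf E\|\Phi(\xi^3)\|_2\lesssim N^{-c}$.

**Theorem 2.** *Let $\xi_1,\dots,\xi_d$ be independent copies of a flat matrix. Let $\mu$ be a deterministic symmetric matrix with $\|\mu\|_F\to0$, and put $H=\mu+d^{-1/2}\sum_i\xi_i$. There is $\gamma=\gamma(c)>0$ such that, if $N^{1-\gamma}\le d\le N$, then with probability tending to one*
$$\lambda_{\max}(H)=2+o(N^{-1/2}),$$
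*and, for each fixed $y>0$, the number of eigenvalues above $2-yN^{-1/2}$ is $\big(\frac2{3\pi}y^{3/2}+o(1)\big)N^{1/4}$.*

**Proposition 3.** *Let $T$ be a uniform invertible Toeplitz matrix. Let $X$ be the restriction of $\rho(T)+\rho(T)^{-1}$ to $W_\pm$, and let $\sigma^2=\mathbf E\,\tau\big((X-\mathbf EX)^2\big)$. Then $\xi=(X-\mathbf EX)/\sigma$ is flat, and*
$$\|\mathbf EX\|_F\prec n^{-1/2},\qquad\sigma^2=2\big(1\pm\chi n^{-1/2}\big)+O_\prec(n^{-1}).$$

Thus for every $d\le n$, including fixed $d$, the expected mean square of the eigenvalues on $W_\pm$ is $2d\big(1\pm\chi n^{-1/2}+O_\prec(n^{-1})\big)$.

The following lemma is used throughout the proofs.

**Lemma 1.** *Let $\xi$ be any random symmetric matrix satisfying the last inequality of (H1). Then for all $B$ and all symmetric $G$,*
$$\|\Phi(B)\|\prec\|B\|_1,\tag{1}$$
$$\big\|\mathbf E\,\Phi(G\xi G)^2\big\|\prec N^{-2}\|G\|^2\tau(G^2).\tag{2}$$

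*Proof.* For unit vectors $a,b,x,y$, Cauchy–Schwarz gives $|\mathbf E(x^{\mathsf T}\xi a)(b^{\mathsf T}\xi y)|\prec1/N$. This is (1) for $B=ab^{\mathsf T}$. The singular value decomposition gives the general case.

By duality, $\|\mathbf E[\zeta\xi]\|_F^2\prec N^{-1}\mathbf E\zeta^2$ for every real random variable $\zeta$. Let $x$ be a unit vector. The $j$-th coordinate of $\Phi(G\xi G)x$ is $\operatorname{Tr}(B_j\xi)$, where $B_j=\mathbf E[(G\xi x)(G\xi e_j)^{\mathsf T}]$. Hence
$$\mathbf E\|\Phi(G\xi G)x\|^2\prec\frac1N\sum_j\|B_j\|_F^2=\frac1N\sum_i\big\|G\,\mathbf E[(G\xi x)_i\,\xi]\big\|_F^2\prec\frac{\|G\|^2}{N^2}\,x^{\mathsf T}\Phi(G^2)x.$$
Now apply (1). ∎

### 3.4 Proof of Theorem 1

On $W_\pm$, the matrix $H=A/(\sigma\sqrt d)$ is as in Theorem 2, with $N=N_\pm\sim n/2$ and $\mu=\sqrt d\,\mathbf EX/\sigma$. Indeed, $\|\mu\|_F\prec n^{-\varepsilon/2}$ by Proposition 3. The same is true of $-H$. So the extreme eigenvalues of $A$ on $W_\pm$ have absolute value
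$$\sigma\sqrt d\,\big(2+o(n^{-1/2})\big)=2\sqrt{2d-1}\,\Big(1+\frac{\pm\chi+o(1)}{2\sqrt n}\Big),$$
where we used $1/d=o(n^{-1/2})$.

For even $k$, no eigenvalue on $W_-$ exceeds the Ramanujan threshold in absolute value. On $W_+$ the threshold corresponds to $y=2^{-1/2}+o(1)$, which gives $(\frac1{3\pi}+o(1))n^{1/4}$ eigenvalues at each end of the spectrum. For odd $k$ it corresponds to $y=o(1)$ on both spaces, and the count is $o(n^{1/4})$. ∎

### 3.5 Proof of Proposition 3

Let $\mathcal F_a$ be the space of *forms* of degree $a$, that is, homogeneous polynomials in two variables over $\mathbb F_2$. We identify $\mathbb F_2^k$ with $\mathcal F_{k-1}$. Then
$$\langle u,Tx\rangle=\ell_T(ux),$$
where $T\mapsto\ell_T$ is a linear bijection from Toeplitz matrices to linear functionals on $\mathcal F_{2k-2}$. So the entry $V(u,x)$ depends only on the product $ux$, as in the Helson matrices of [14].

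We write $\mathbf P_0,\mathbf E_0$ for the uniform distribution on all Toeplitz matrices, and $\mathbf P,\mathbf E$ for the invertible ones. Let $\operatorname{div}_j(f)$ be the number of non-zero forms of degree $j$ that divide $f$. By the standard divisor bound, a non-zero form of degree $O(k)$ has $n^{o(1)}$ divisors. The first assertion of the next lemma is known [12].

**Lemma 2.** *Half of the Toeplitz matrices are invertible, so $\mathbf P\le2\mathbf P_0$. For non-zero $f\in\mathcal F_{2k-2}$,*
$$\mathbf E(-1)^{\ell_T(f)}=2^{1-k}\big(\operatorname{div}_{k-2}(f)-\operatorname{div}_{k-1}(f)\big)=O_\prec(1/n).$$

*Proof.* Let $K_j$ be the number of $z\in\mathcal F_j$ such that $\ell_T$ vanishes on $z\mathcal F_{2k-2-j}$. Thus $K_{k-1}=|\ker T|$. If $T\ne0$, Sylvester's theorem [11, Theorem 1.44] says that the ideal of such forms $z$ is generated by two forms, of degrees $r\le k$ and $2k-r$. Hence $K_j=2^{\max(j-r+1,0)}$ for $j<k$. This also holds for $T=0$, with $r=0$. It follows that $2K_{k-2}-K_{k-1}$ is the indicator of invertibility.

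By orthogonality of characters,
$$\mathbf E_0\big[K_j(-1)^{\ell_T(f)}\big]=1_{f=0}+2^{-(2k-1-j)}\operatorname{div}_j(f).$$
The case $f=0$ gives the first claim, and the case $f\neq0$ gives the second. ∎

**Lemma 3.** *(i) For $u\ne0$ and all $b,y$, we have $\mathbf P_0\big(T(Tu+b)=y\big)\prec1/n$.*

*(ii) For $j=1,2,3$, we have $\sum_{x\ne0}\max_y\mathbf P_0(T^jx=y)\prec n^{7/8}$.*

*Proof.* (i) We sum over the value $x$ of $Tu+b$. The value $0$ has probability $2^{-k}$. For $x\ne0$, the equations $Tu=x+b$ and $Tx=y$ prescribe $\ell_T$ on $u\mathcal F_{k-1}+x\mathcal F_{k-1}$. This space has dimension $2k-1-\deg\gcd(u,x)$. Finally, $\sum_{x\neq0}2^{\deg\gcd(u,x)}\le\sum_{g\mid u}2^k\prec n$.

(ii) The case $j=1$ is clear, and $j=2$ follows from (i). For $j=3$, let $m=\lfloor k/4\rfloor$ and let $F$ be the span of the first $m$ basis vectors. Let $C$ be uniform among the Toeplitz matrices supported on the $m$ diagonals nearest the upper right corner, independently of $T$. Then $T+C$ is again uniform. Since $C$ maps into $F$ and vanishes on $F$,
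$$(T+C)^3x\equiv T^3x+T^2Cx\pmod{F+TF}.$$
By (i), except with probability $O_\prec(2^{3m}/n)$, no non-zero $u\in F$ satisfies $T^2u\in F+TF$. For such $T$, the value of $(T+C)^3x$ determines $Cx$. For all but $O(n^{7/8})$ vectors $x$, one of the last $\lfloor m/2\rfloor$ coordinates is non-zero, and then $Cx$ is uniform on a space of dimension at least $m/2$. For these $x$, each value has probability $O_\prec(n^{-1/8})$. ∎

From now on we regard $V(u,x)=2^{-k/2}(-1)^{\ell_T(ux)}$ as an $n\times n$ matrix, indexed by non-zero vectors. Put $\Psi(B)=\mathbf E\,VBV$ and $\Psi_0(B)=\mathbf E_0VBV$. By orthogonality and the divisor bound,
$$\mathbf E(\operatorname{Tr}BV)^2\le2\mathbf E_0(\operatorname{Tr}BV)^2=2^{1-k}\sum_f\Big(\sum_{ux=f}B(x,u)\Big)^2\prec\|B\|_2^2.\tag{3}$$

Write a pair of non-zero vectors as $(x,y)=g\cdot r$, where $g=\gcd(x,y)$ and $r$ is a pair of coprime forms. We call their common degree the *height* of $(x,y)$. We have
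$$\Psi_0(B)(u,v)=2^{-k}\sum_{ux=vy}B(x,y).$$
So, up to a transposition, $\Psi_0$ is block diagonal, with one block for each $r$. A block of height $a$ is $2^{-k}$ times an all-ones matrix of size $2^{k-a}-1$, and has norm at most $2^{-a}$. The only block of height $0$ is $B\mapsto2^{-k}\operatorname{Tr}(B)I$.

The next lemma shows that conditioning on invertibility hardly changes this picture. Its proof follows the strategy of [19].

**Lemma 4.** *For all $B$, we have $\|\Psi(B)-\Psi_0(B)\|_F\prec n^{-1/50}\|B\|_F$.*

*Proof.* The operator $\Psi-\Psi_0$ is self-adjoint. Let $\lambda\neq0$ be an eigenvalue, with eigenvector $B$ and $\|B\|_F=1$. By (3) and (1), $\|B\|\prec n^{-1/2}/|\lambda|$. By Lemma 2,
$$\lambda=2^{1-2k}\sum_{ux\ne vy}B(u,v)B(x,y)\,(\operatorname{div}_{k-2}-\operatorname{div}_{k-1})(ux+vy).\tag{4}$$
Write $(x,y)=gr$ and $(v,u)=g'r'$, so that $ux+vy=gg'\det(r,r')$. The kernel in (4) has entries $O_\prec(n^{-2})$, and only $O(n^{2-1/25})$ pairs have $\deg g>k/25$. By Cauchy–Schwarz, the terms where $g$ or $g'$ has degree above $k/25$ contribute $O_\prec(n^{-1/50})$. There remain $O(n^{2/25})$ choices of $(g,g')$. For each of them we may add the terms $r=r'$, at a cost $O(1/n)$.

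For a non-zero form $z$, the relation $z\mid\det(r,r')$ is an equivalence relation on coprime pairs. Its classes are points of the projective line modulo $z$. For a function $f$ on the coprime pairs of some degree $a<k$, put
$$Q_z(f)=\sum_{\text{classes mod }z}\Big(\sum_{r\in\text{class}}f(r)\Big)^2,\qquad Q(f)=\sum_{\deg z\le k}Q_z(f).$$
A form $z$ divides $gg'\det(r,r')$ if and only if $z/\gcd(z,gg')$ divides $\det(r,r')$. Each value of this quotient comes from $n^{o(1)}$ forms $z$. So, by Cauchy–Schwarz, the pair $(g,g')$ contributes $O_\prec\big(n^{-2}\sqrt{Q(f)Q(f')}\big)$, where $f(r)=B(gr)$ and $f'(r')=B^{\mathsf T}(g'r')$. We bound $Q(f)$; the case of $f'$ is the same.

*Raising the modulus.* Let $j=2k-\lfloor k/10\rfloor$. For irreducible $w$, a class modulo $z$ splits into at most $2^{\deg w}+1$ classes modulo $zw$, and into at most $2^{\deg w}$ if $w\mid z$. Hence $Q_z(f)\prec2^{\deg m}Q_{zm}(f)$ for every non-zero form $m$ of degree $j-\deg z$. We average over $m$, sum over $z$ and use the divisor bound:
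$$Q(f)\prec\sum_{\deg z=j}Q_z(f)=\sum_{r,r'}f(r)f(r')\operatorname{div}_j(\det(r,r')).$$

*Switching divisors.* For $r\ne r'$, the determinant is a non-zero form of degree $2a$, on which $\operatorname{div}_j=\operatorname{div}_{2a-j}$. Since $\sum_rf(r)^2\le1$, we get
$$Q(f)\prec2^j+\sum_{\deg z=2a-j}Q_z(f).$$
The last sum has at most $n^{1/10}$ terms, all with $\deg z<k/10$.

*Small moduli.* For such $z$, the class of $r$ is determined by the residues of its two entries modulo $z$. There are at most $n^{1/5}$ pairs of residues. Fix one, and remove the coprimality condition by Möbius inversion over a common divisor $e$. Each $e$ gives a sum of entries of $B$ over a product of two sets of size at most $2^{k-\deg e}$. Such a sum is at most $2^{k-\deg e}\|B\|$ in absolute value, and the total over $e$ is $O(kn\|B\|)$. Therefore $Q_z(f)\prec n^{2+2/5}\|B\|^2$.

Altogether,
$$|\lambda|\prec n^{-1/50}+n^{2/25}\big(n^{-1/10}+n^{1/2}\|B\|^2\big)\prec n^{-1/50}+n^{-2/5}\lambda^{-2},$$
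which implies $|\lambda|\prec n^{-1/50}$. ∎

**Lemma 5.** *There is a constant $c>0$ such that $c\le\mathbf EX^2\le4-c$ for large $k$.*

*Proof.* We have $\mathbf EX^2=2+M+M^{\mathsf T}$, where $M=\mathbf E\rho(T^2)$. If the lemma fails, then along a subsequence $M+M^{\mathsf T}$ has a unit eigenvector $f\in W_\pm$ whose eigenvalue tends to $2\epsilon$, with $\epsilon\in\{1,-1\}$. Then $\mathbf E\|f\circ T^2-\epsilon f\|^2\to0$. By Lemma 3(i), the entries of $M$ at non-zero vectors are $O_\prec(1/n)$. So $\max|f|\prec n^{-1/2}$.

Let $e$ be $e_0$ or $e_{k-1}$, and define $T'x=Tx+\langle e,x\rangle e$. This flips a corner entry, so $T'$ is Toeplitz. The cofactor of that entry is a Toeplitz determinant of size $k-1$. By Lemma 2, $T'$ is therefore invertible with $\mathbf P$-probability $\frac12$. Since $T\mapsto T'$ is an involution,
$$\mathbf E\big[1_{\{T'\text{ invertible}\}}\|f\circ T'^2-f\circ T^2\|^2\big]\to0.$$

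Put $F(y)=(f(y+e)-f(y))^2$ and $\hat F(u)=\sum_yF(y)(-1)^{\langle u,y\rangle}$. If $\langle e,x\rangle=0$ and $\langle e,Tx\rangle=1$, then $T'^2x=T^2x+e$. Summing over these $x$, with $y=T^2x$, gives
$$\|f\circ T'^2-f\circ T^2\|^2\ge\tfrac14\big(\hat F(0)+\hat F(T^{-2}e)-\hat F(T^{-1}e)-\hat F(T^{-1}e+T^{-2}e)\big).$$
The three random arguments are equal to $u$ when $T^2u=e$, $Tu=e$ and $T(Tu+e)=e$, respectively. Each of these events has probability $O_\prec(1/n)$, by Lemma 3(i) or directly. Moreover, $\sum_u\hat F(u)^2=2^k\sum_yF(y)^2\prec1$. So the three random terms tend to zero in $L^2$, and hence $\hat F(0)\to0$.

Thus $f$ is asymptotically invariant under translation by $e_0$ and by $e_{k-1}$. The first invariance says that $Uf=\pm f$ has norm $o(1)$ on the set $\{u:u_{k-1}=1\}$. This contradicts the second. ∎

We can now finish the proof. Let $P$ be the orthogonal projection onto $W_\pm$, and extend operators on $W_\pm$ by zero. From $\rho(T)=UV$ we get $X=\pm2PVP$, and so
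$$\sigma^2\Phi(B)=4P\Psi(B)P-(\mathbf EX)B(\mathbf EX).\tag{5}$$

*Mean and variance.* By Lemma 2, the entries of $\mathbf EV$ are $O_\prec(n^{-3/2})$. So $\|\mathbf EX\|_F\prec n^{-1/2}$. Proposition 1 gives $\operatorname{Tr}U\rho(T)^2=\operatorname{Tr}\rho(T)U\rho(T)=\operatorname{Tr}U$. Since $P=(I\pm U)/2$ on $W$, we obtain the exact formula
$$\operatorname{Tr}X^2=2N_\pm\pm\chi2^{k/2}+|\ker(T^2-I)|-2.$$
Lemma 3(i) gives $\mathbf E|\ker(T^2-I)|\prec1$, and the value of $\sigma^2$ follows.

*(H1) and (H2).* The first follows from (3). The second follows from Lemma 5 and from $\|M\|_F\prec1$.

*(H3).* Let $\Pi$ erase the entries of a matrix, except those of height at most $k/50$. It keeps $O(n^{1/25})$ entries in each row and each column. Let $B$ be symmetric on $W_\pm$ with $\|B\|_F=1$, and put $C=\Pi B$. The entries of $U$ are $\pm2^{-k/2}$, so $|\operatorname{Tr}C^{\mathsf T}UC|\lesssim n^{1/25-1/2}\|C\|_F^2$. Since $UB=\pm B$,
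$$\|C\|_F^2=\operatorname{Tr}\Big(B\,\frac{C\pm UC}2\Big)\le\Big\|\frac{C\pm UC}2\Big\|_F=\big(2^{-1/2}+o(1)\big)\|C\|_F.$$
Thus $\|\Pi B\|_F^2\le\frac12+o(1)$. Now assume $\operatorname{Tr}B=0$, and let $B'$ be symmetric on $W_\pm$ with $\|B'\|_F=1$. Lemma 4 and the block structure of $\Psi_0$ give
$$|\operatorname{Tr}B'\Psi(B)|\le\tfrac12\|\Pi B\|_F\|\Pi B'\|_F+o(1)\le\tfrac14+o(1).$$
Together with (5), this is (H3).

*(H4).* Let $X_j=\rho(T^j)+\rho(T^{-j})$. Up to $O_\prec(n^{-1/2})$, on $W_\pm$ we have $\xi^2=I+X_2/2$ and $\xi^3=2^{-3/2}(X_3+3X_1)$. By Lemma 4 and the block structure,
$$\|\Psi(PX_j)\|_F\prec n^{1/2-1/50}+\|\Pi(PX_j)\|_F.$$
The matrix $PX_j$ differs from $(X_j\pm UX_j)/2$ by a bounded matrix of rank one. We have $\|\Pi(UX_j)\|_F^2\lesssim n^{1/25}$, and $\mathbf E\|\Pi X_j\|_F^2\prec n^{1/25+7/8}$ by Lemma 3(ii). Hence $\mathbf E\|\Phi(PX_j)\|_2\prec n^{-1/50}$ for $j=1,2,3$, which gives (H4). ∎

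### 3.6 Proof of Proposition 2

In this subsection and the next, $\xi$ is any flat matrix, and $\mu$ and $H$ are as in Theorem 2. Since $\tau(\mu)=o(N^{-1/2})$, we may assume $\tau(\mu)=0$. We put $h=d^{-1/2}$. A *time* is a number $t\in\{0,h^2,2h^2,\dots,1\}$, and
$$H_t=h\sum_{i\le td}\xi_i,\qquad\text{so that }H=\mu+H_1.$$
An estimate holds *with overwhelming probability* if it fails with probability at most $N^{-C}$ for any prescribed $C$, with implied constants depending on $C$. Such estimates survive a union bound over $N^{O(1)}$ cases.

**Lemma 6 ([5, 13]).** *Let $Y>0$ be deterministic and let $d\ge(\log N)^4$. With overwhelming probability,*
$$H_t\le Y^{-1}+t\Phi(Y)+O\big(N^{-1/5}+d^{-1/6}(\log N)^{2/3}\big).$$

*Proof.* Let $\Xi$ be the sum of a deterministic symmetric matrix $\Xi_0$ and of independent centered symmetric matrices of norm at most $R$. Suppose that $\|\mathbf E(\Xi-\Xi_0)^2\|\lesssim1$, and that the covariance matrix of the entries of $\Xi$ has norm $v^2\le1$. By [5, Section 2.3], with overwhelming probability,
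$$\lambda_{\max}(\Xi)\le\lambda_{\rm free}+O\big(v^{1/2}(\log N)^{3/4}+R^{1/3}(\log N)^{2/3}+R\log N\big).$$
Here $\lambda_{\rm free}$ is given by Lehner's formula ([13], see also [3, Lemma 2.4]):
$$\lambda_{\rm free}=\inf_{Y'>0}\lambda_{\max}\big(Y'^{-1}+\Xi_0+\mathbf E(\Xi-\Xi_0)Y'(\Xi-\Xi_0)\big).$$
Take $\Xi=H_t-Y^{-1}-t\Phi(Y)$. Then $\lambda_{\rm free}\le0$, $R\lesssim h$ and $v^2\prec1/N$. ∎

We now choose $Y$. Let $c_0=c/20$. For $|s|\le2c_0$, put
$$\varphi=1-s,\qquad z(s)=\varphi+\varphi^{-1}=2+\frac{s^2}{1-s}.$$
By (H3), there is a unique symmetric $B$ of trace zero such that
$$B=\varphi^2\big(R-\tau(R)\big),\qquad\text{where }R=\mu+\varphi(S-I)+\Phi(B).$$
It satisfies $\|B\|_2+\|R\|_2\prec N^{-1/2}$. Hence $\|\Phi(B)\|\prec N^{-1/2}$ and $|\tau(R)|=|\tau((S-I)B)|\prec1/N$. Define
$$Y=Y(s)=(\varphi^{-1}-R)^{-1}=\big(z(s)-\mu-\varphi S-\Phi(B)\big)^{-1},\qquad Z_t(s)=Y^{-1}+t\Phi(Y).$$
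By (H2), $Y\asymp1$. The identity $Y=\varphi+\varphi^2R+\varphi^2RYR$ gives $\|Y-\varphi-B\|_1\prec1/N$. So $\Phi(Y)=\varphi S+\Phi(B)+O_\prec(1/N)$ by (1). It follows that
$$\|Y-\varphi\|_2+\|\Phi(Y)-\varphi S\|\prec N^{-1/2},\qquad Z_t(s)=\bar Z_t(s)+O_\prec\big((1-t)N^{-1/2}+N^{-1}\big),\tag{6}$$
where
$$\bar Z_t(s)=z(s)-\mu-(1-t)(1-s)S.$$
For later use, (H2) also gives
$$\partial_s\bar Z_t(s)=z'(s)+(1-t)S\asymp|s|+1-t\qquad\text{if }s\ge-2c_0(1-t).\tag{7}$$

If $d/(\log N)^4\to\infty$, then Lemma 6 with $Y=Y(0)$ and $t=1$ gives $H\le2+o(1)$. We apply this to $\pm A/(\sigma\sqrt d)$ on $W_+$ and on $W_-$, as in Section 3.4. This proves Proposition 2. ∎

### 3.7 Proof of Theorem 2

We reveal the $\xi_i$ one at a time and follow a positive matrix $G_t$ defined by the *flow*
$$G_{t+h^2}^{-1}=G_t^{-1}+h^2\Phi(G_t)-h\,\xi_{td+1}.\tag{8}$$
The term $h^2\Phi(G_t)$ makes $G_t$ almost a martingale. A direct estimate of the errors locates the edge only up to about $h$, and $h\ge N^{-1/2}$. We need to gain a small power of $N$. We do so by one argument before a time $t_0$ close to $1$, and by another one after it.

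By (2) and Markov's inequality, $\|\Phi(\xi)\|_2>N^{-1/4}$ has probability $O_\prec(N^{-3/2})$. With probability $1-o(1)$, none of the $d$ samples has this property. We condition on this, then recenter and rescale $\xi$. The shift and the change of scale are $O_\prec(N^{-3/2})$. So the hypotheses are preserved, with a smaller $c$, and the conclusion is unaffected. We may therefore assume that
$$\|\Phi(\xi)\|_2\lesssim N^{-1/4}\quad\text{for every value of }\xi.\tag{9}$$

The constant $\gamma$ is small enough in terms of $c$, and $C$ denotes absolute constants in exponents. We set
$$\beta_0=N^{-\gamma},\qquad\omega_*=\frac{N^{-1/4}}{\log N},\qquad p=\big\lceil\sqrt{\log N}\,\big\rceil,\qquad L=\exp\big((\log N)^{2/3}\big).$$
We choose a time $t_0=1-\omega_0$ with $\omega_0\asymp\beta_0^2$, and put $\kappa=\omega_0^2$. The error in Lemma 6 is now at most $N^{-1/7}=o(\kappa)$. We also have
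$$h\beta_0\le N^{-1/2-\gamma/2},\qquad h^2\le N^{-1/5}\omega_*^3.\tag{10}$$

We use the matrix Freedman inequality [16] in the following form. Suppose that a martingale of symmetric $N\times N$ matrices has increments of norm at most $a$, and that the sum of their conditional second moments has norm at most $a^2$. Then, with overwhelming probability, it moves by $O(a\log N)$.

#### One step of the flow

**Lemma 7.** *Let $\omega_*\le\omega\lesssim\beta^2\le1$ and $h\beta\le N^{-\gamma/3}\omega^2$. Let $G>0$ be deterministic, with*
$$\|\Phi(G)\|\lesssim1,\qquad\|\Phi(G^2)\|\lesssim\omega^{-1},\qquad\|G\|\prec\omega^{-2},$$
*and suppose that $\pm\xi\prec\beta^{-1}G^{-1}+\beta$ for every value of $\xi$. Put $G_+=(G^{-1}+h^2\Phi(G)-h\xi)^{-1}$ and $\Gamma=\Phi(G_+-G)$. Then $G_+>0$, and*
$$\|\Gamma\|\prec\frac{h\beta}\omega,\qquad\|\mathbf E\Gamma\|\prec\frac{h^3\beta}{\omega^2},\qquad\|\mathbf E\Gamma^2\|\prec\frac{h^4\beta^2}{\omega^3},\tag{11}$$
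$$\mathbf E\operatorname{Tr}G_+^p\le\big(1+O(p^2h^2/\omega)\big)\operatorname{Tr}G^p.\tag{12}$$

*Proof.* Since $\tau(\Phi(B))=\tau(SB)$ and $S\ge c$, we have $\tau(G)\lesssim1$ and $\tau(G^2)\lesssim1/\omega$. By (10), $h\lesssim\beta\omega$. Put $\tilde\xi=\xi-h\Phi(G)$ and $K=G^{1/2}\tilde\xi G^{1/2}$. By hypothesis, $\pm K\le D$ for a deterministic matrix $D=N^{o(1)}(\beta^{-1}+\beta G)$, which commutes with $G$. So $K=D^{1/2}\Theta D^{1/2}$ with $\|\Theta\|\le1$, and
$$\|D\|\prec\beta\omega^{-2},\qquad\tau(GD)\prec\beta\omega^{-1}.$$
In particular $ph\|D\|\le\frac12$, so $G_+=G^{1/2}(1-hK)^{-1}G^{1/2}>0$. Expanding in powers of $K$ gives $\pm K(1-hK)^{-1}\le2D$. By (1) and (10),
$$\mathbf E\,KDK=G^{1/2}\big(\Phi(GD)+h^2\Phi(G)GD\,\Phi(G)\big)G^{1/2}\prec\frac\beta\omega\,G.\tag{13}$$

*Proof of (11).* We estimate trace norms and apply (1). First, $\pm(G_+-G)\le2hGD$, which gives the bound on $\|\Gamma\|$.

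Next we expand $(1-hK)^{-1}$ to second order. We have
$$\mathbf E(hK+h^2K^2)=h^4G^{1/2}\Phi(G)G\,\Phi(G)G^{1/2}.\tag{14}$$
Its contribution to $\mathbf E(G_+-G)$ has trace norm $O(h^4\|G\|\tau(G^2))\prec h^3\beta/\omega^2$. The remainder lies between $\pm2h^3G^{1/2}KDKG^{1/2}$. By (13), its expected trace norm is $O_\prec(h^3\beta/\omega^2)$. This gives the bound on $\|\mathbf E\Gamma\|$.

Finally, $G_+-G-hG\xi G$ has trace norm $O\big(h^2\tau(G^2)+h^2\tau(GK^2)\big)$. By Cauchy–Schwarz and $KD^{-1}K\le D$,
$$\mathbf E\,\tau(GK^2)^2\le\mathbf E\big[\tau(GKDK)\,\tau(GKD^{-1}K)\big]\le\tau(GD)\,\mathbf E\,\tau(GKDK)\prec\beta^2\omega^{-3}.$$
Also $\tau(G^2)^2\lesssim\beta^2\omega^{-3}$. By (2), the term $hG\xi G$ contributes $O_\prec(h^2N^{-2}\omega^{-5})$ to $\mathbf E\Gamma^2$. This is within the claimed bound, because $N^{-1}\le h^2\le\omega^3\lesssim\beta^2\omega^2$.

*Proof of (12).* Expand $\operatorname{Tr}\big(G(1-hK)^{-1}\big)^p$ in powers of $hK$. The part of order $m$ is $h^m$ times a sum of at most $p^m$ terms
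$$\operatorname{Tr}(G^{a_1}K\cdots G^{a_m}K),\qquad a_i\ge0,\quad a_1+\dots+a_m=p.$$
The part of order one and $p$ of the terms of order two add up to $p\operatorname{Tr}G^p(hK+h^2K^2)$. By (14) and (10), the mean of this sum is $O(ph^2/\omega)\operatorname{Tr}G^p$.

The other terms of order two are $\operatorname{Tr}(G^a\tilde\xi G^b\tilde\xi)$, with $a,b\ge2$ and $a+b=p+2$. For $x,y>0$ we have $x^ay^b+x^by^a\le x^py^2+x^2y^p$. Working in an eigenbasis of $G$, we see that each of these terms is at most $\operatorname{Tr}(G^p\tilde\xi G^2\tilde\xi)$. Its mean is $O(1/\omega)\operatorname{Tr}G^p$.

For $m\ge3$, we let the $a_i$ be complex. By the three lines theorem, it is enough to bound a term when one $a_i$ has real part $p$ and the others are purely imaginary. Imaginary powers of $G$ are unitary and commute with $D$. We substitute $K=D^{1/2}\Theta D^{1/2}$ in the $m-2$ factors that are not adjacent to $G^p$. This bounds the term by $\|D\|^{m-3}\operatorname{Tr}(G^pKDK)$. By (13), the orders $m\ge3$ contribute in total $O_\prec(h^3\beta/\omega^3)\operatorname{Tr}G^p$, which is $o(h^2/\omega)\operatorname{Tr}G^p$. ∎

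#### Before time $t_0$

Let $-c_0\omega_0\le s\le\omega_0$. Apply Lemma 6 to $Y(s')$ with $s'=-2c_0(1-t)$, and compare $Z_t(s)$ with $Z_t(s')$ using (6) and (7). With overwhelming probability,
$$Z_t(s)-H_t\gtrsim\kappa\qquad\text{for all }t\le t_0.\tag{15}$$

**Lemma 8.** *Put $\Delta(s)=\Phi\big((Z_{t_0}(s)-H_{t_0})^{-1}-Y(s)\big)$. With probability at least $1-N^{-c/10}$, we have $\|\Delta(s)\|\le N^{-1/3}$ and $\|\Delta(s)\|_2\le h\kappa^3$.*

*Proof.* Start the flow at $G_0=Y=Y(s)$. Then
$$G_t^{-1}=Y^{-1}+t\Phi(Y)-H_t+h^2\sum_{t'<t}\Phi(G_{t'}-Y).\tag{16}$$
Stop when (15) fails or when $\|\Phi(G_t-Y)\|>\kappa^2$. Until then $0<G_t\lesssim1/\kappa$, and Lemma 7 applies with $\omega=\kappa^2$ and $\beta=1$. By (11) and Freedman's inequality, $\|\Phi(G_t-Y)\|\prec h\kappa^{-4}$ up to and including the stopping time. So, with overwhelming probability, we do not stop. Using (16), we get for all $t\le t_0$
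$$\|\Phi(G_t-Y)\|+\big\|\Phi\big((Y^{-1}+t\Phi(Y)-H_t)^{-1}-Y\big)\big\|\le h\kappa^{-C}.\tag{17}$$
This proves the first bound.

For the second bound, we apply (17) to perturbations of $Y$. Let $b_0=N^{-c/4}$. For $b\in\{b_0,2b_0,3b_0\}$ and a value of $\xi$, put
$$Y_b=(Y^{-1}-b\xi+b^2\varphi)^{-1}.$$
Since $b=o(\kappa)$, the inequality (15) persists when $Y$ is replaced by $Y_b$. Hence so does (17). There are $N^{O(1)}$ such matrices. From now on we stop as soon as (15) or (17) fails for $Y$ or for one of them. With overwhelming probability this never happens.

Put $\eta=N^{-1/4}+\|\Phi(\xi^2)-S\|_2+\|\Phi(\xi^3)\|_2$. By (H4), $\mathbf E\eta\lesssim b_0^4$. By (6), up to $O(b^4+N^{-1/4})$ in the norm $\|\cdot\|_2$,
$$Y_b-Y=b\varphi^2\xi+b^2\varphi^3(\xi^2-I)+b^3\varphi^4(\xi^3-2\xi).$$
With (9), this gives $\|\Phi(Y_b-Y)\|_2\lesssim b^4+\eta$.

Let $G=G_t$, at a time before stopping. The two matrices
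$$Y_b^{-1}+t\Phi(Y_b)-H_t\qquad\text{and}\qquad G^{-1}+b^2\Phi(G)-b\xi$$
are both $\gtrsim\kappa$. By (6), (16) and (17), they differ by $O(b^4+\eta)$ in $\|\cdot\|_2$. Applying (17) to $Y_b$ and to $Y$, we conclude that
$$F(b):=\Phi\big((G^{-1}+b^2\Phi(G)-b\xi)^{-1}-G\big)\quad\text{satisfies}\quad\|F(b)\|_2\lesssim\kappa^{-2}(b^4+\eta).$$
On the other hand, $F(b)=bF_1+b^2F_2+b^3F_3+O(\kappa^{-C}b^4)$ for all $0\le b\le3b_0$. Solving for the coefficients from the three values of $b$, we get $\|F_j\|_2\lesssim\kappa^{-C}(b_0+\eta/b_0^3)$. Averaging over $\xi$ gives
$$\mathbf E\|F_j\|_2\lesssim\kappa^{-C}b_0,\qquad j=1,2,3.$$

The increment of $\Phi(G_t)$ is exactly $F(h)$. The coefficients $F_1=\Phi(G\xi G)$ and $F_2=\Phi(G\xi G\xi G-G\Phi(G)G)$ have mean zero, so they give sums of martingale differences. We have $\mathbf E\|F_1\|_2^2\le\kappa^{-C}N^{-2}$ by (2). Since $\|F_2\|\le\kappa^{-C}$, we also have $\mathbf E\|F_2\|_2^2\le\kappa^{-C}b_0$. Summing at most $d$ steps of the stopped process,
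$$\mathbf E\|\Phi(G_t-Y)\|_2\le\kappa^{-C}\big(N^{-1}+hb_0^{1/2}+hb_0+h^2\big)\lesssim\kappa^{-C}hN^{-c/8}.$$
By (16), the mean of $\|\Delta(s)\|_2$ on the event that we do not stop satisfies a bound of the same form. For small $\gamma$, Markov's inequality finishes the proof. ∎

#### After time $t_0$

Here the gain comes from the following lemma. It says that $\xi$ is small on the eigenvectors of $H_t$ near the edge, and it allows us to take $\beta=\beta_0$ in Lemma 7.

**Lemma 9.** *With overwhelming probability, for all times $t$ and all values of $\xi$,*
$$\pm\beta_0\xi\le Z_t(s)-H_t+O_\prec(\beta_0^2).$$

*Proof.* Let $b=\pm\beta_0$ and $Y'=(Y^{-1}-b\xi-bt\varphi^2\Phi(\xi))^{-1}$. By (6) and (9), $\|Y'-Y-b\varphi^2\xi\|_2\lesssim\beta_0^2$. So (1) gives
$$Y'^{-1}+t\Phi(Y')=Z_t(s)-b\xi+O_\prec(\beta_0^2).$$
Apply Lemma 6 to $Y'$ and take a union bound. ∎

Choose a grid in $[-c_0\omega_0,\omega_0]$ that contains $\omega_*$ and has gaps of order $(|s|+\omega_*)/L^2$. It has $N^{o(1)}$ points. So, with probability $1-o(1)$, (15) and Lemma 8 hold at all of them. We work on this event, which is determined at time $t_0$. For each grid point $s$, we restart the flow (8) from
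$$G_{t_0}(s)=\big(Z_{t_0}(s)-\omega_0\Delta(s)-H_{t_0}\big)^{-1}.$$

Call $(s,t)$ *active* if $s$ is a grid point, $t\ge t_0$ and $s\ge\omega_*-c_0(1-t)$. Such a pair was active at all earlier times from $t_0$ on. We put $\omega=\omega(s,t)=s+1-t$. Then $\omega\asymp|s|+1-t$ and $\omega_*\le\omega\le2\omega_0$.

**Lemma 10.** *With probability $1-o(1)$, for all active pairs, the matrix $G=G_t(s)$ is positive and*
$$G^{-1}=\bar Z_t(s)-H_t+O(N^{-\gamma/4}\omega^2),\qquad\Phi(G)=(1-s)S+O(N^{-\gamma/4}\omega),\qquad\|\Phi(G^2)\|\lesssim\frac1\omega.\tag{18}$$

*Proof.* Let $\theta=N^{-1/2-\gamma/3}$. We show that all active pairs satisfy
$$\text{(a)}\ \ \|\Phi(G-Y(s))-\Delta(s)\|\le\theta/\omega,\qquad\qquad\text{(b)}\ \ 0<G\le L\omega^{-2}.$$
At time $t_0$, (15) gives $0<G\lesssim\omega_0^{-2}$. By the resolvent identity, (1) and Lemma 8, the left side of (a) is then $O_\prec(\kappa^{-2}\|\Delta(s)\|_2)\prec h\beta_0$. We stop at the first time when (a), (b) or the inequality of Lemma 9 fails for some active pair.

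*Before stopping, (18) holds.* Summing (8) and using (a), we get
$$G^{-1}=Z_t(s)-(1-t)\Delta(s)-H_t+O(\theta\log N).$$
Together with (a), (6) and Lemma 8, this gives the first two estimates.

For the third, take active pairs $(s_1,t)$ and $(s_2,t)$, one of which is $(s,t)$, with $s_2-s_1\asymp\omega/L^2$. Write $G_i=G_t(s_i)$. By (7) and the first estimate, $G_2^{-1}\ge G_1^{-1}+x$ for some $x\asymp\omega^2/L^2$. By (b), $x\|G_1\|\le1$. Since inversion reverses the order, $G_1-G_2\ge\frac x2G_i^2$ for $i=1,2$. By the second estimate, $\Phi(G_1-G_2)\lesssim\omega/L^2$. Hence $\Phi(G^2)\lesssim1/\omega$, with a constant that does not depend on $L$.

By (10) and Lemma 9, Lemma 7 now applies to every step before stopping, with $\beta=\beta_0$.

*Condition (a) does not fail.* For an active pair $(s,t)$ and $m=2,3$, we have
$$\sum_{t_0\le t'<t}h^2\omega(s,t')^{-m}\lesssim\omega(s,t)^{1-m}.$$
So (11) and Freedman's inequality show that, with overwhelming probability, the stopped process $\Phi(G_{t'}(s))$ moves by $O_\prec(h\beta_0/\omega)$ up to time $t$. By (10), this is $o(\theta/\omega)$.

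*Condition (b) does not fail.* Fix an active pair $(s,t)$ and a large constant $C_1$. Let $t'$ be the larger of $t_0$ and the last time before $1-C_1\omega$. We claim that $G_{t'}(s)\lesssim\omega^{-2}$, provided we have not stopped by time $t'$. If $t'=t_0$, this was shown above. Otherwise there is a grid point $s'\in[s-2\omega,s-\omega]$ such that $(s',t')$ is active. Then (18) and (7) give $G_{t'}(s)^{-1}-G_{t'}(s')^{-1}\gtrsim\omega^2$, which proves the claim.

Between $t'$ and $t$ there are $O(\omega/h^2)$ steps, and $\omega(s,\cdot)\asymp\omega$ during all of them. By (12), the stopped value of $\operatorname{Tr}G^p$ at time $t$, on the event that we have not stopped by time $t'$, has mean at most $Ne^{O(p^2)}\omega^{-2p}$. By Markov's inequality, the probability that we stop because (b) fails at $(s,t)$ is at most
$$Ne^{O(p^2)}L^{-p}\le\exp\big(O(\log N)-(\log N)^{7/6}\big).$$
A union bound over the active pairs finishes the proof. ∎

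#### Conclusion

At time $t=1$ we have $\omega=s$ and $\bar Z_1(s)-H_1=z(s)-H$. Taking $s=\omega_*$ in Lemma 10, we get
$$\lambda_{\max}(H)\le2+O(\omega_*^2)=2+o(N^{-1/2}).\tag{19}$$

Now let $s\asymp N^{-1/4}$ be a grid point and let $G=G_1(s)$. By (19), $z(s)-H\gtrsim s^2$. By (18), $\tau(G^2)\lesssim1/s$. The resolvent identity and (18) then give
$$\tau\big((z(s)-H)^{-1}\big)=\tau(G)+o(s).$$
Moreover, $\tau(SG)=\tau(\Phi(G))=1-s+o(s)$, and $|\tau((S-I)G)|\prec(Ns)^{-1/2}=o(s)$. So $\tau(G)=1-s+o(s)$. The relative gaps of the grid tend to zero, and $\tau((z-H)^{-1})$ is monotone in $z$. Therefore, for each fixed $x>0$,
$$\tau\big((2+xN^{-1/2}-H)^{-1}\big)=1-\big(\sqrt x+o(1)\big)N^{-1/4}.$$

Let $\nu_N$ be the measure with mass $N^{-1/4}$ at each point $\sqrt N(2-\lambda_i(H))$. By (19), it is supported on $[-o(1),\infty)$. Subtracting the last formula at $x\ne1$ and at $1$, we obtain
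$$\int\frac{d\nu_N(y)}{(x+y)(1+y)}\longrightarrow\frac1{1+\sqrt x}=\int_0^\infty\frac{\sqrt y\,dy}{\pi(x+y)(1+y)}.$$
By the continuity theorem for Stieltjes transforms, $\nu_N$ converges vaguely to $\pi^{-1}\sqrt y\,dy$ on $[0,\infty)$. Hence $\nu_N((-\infty,y))\to\frac2{3\pi}y^{3/2}$, which is the counting statement. Since $y>0$ is arbitrary, it also gives the lower bound matching (19). ∎

## 4 Final comments

The symmetry of Proposition 1 and the change in the second moment are present in every degree. We have proved that they move the extreme eigenvalues only when $d$ is a power of $n$ with exponent close to $1$. The experiments of [6] concern small degrees, so Theorem 1 does not cover them.

For fixed $d$ we can only offer a prediction. On $W_+$ the adjacency matrix is $2P(V_1+\dots+V_d)P$, where the $V_i=U\rho(T_i)$ are involutions and $P$ has normalized trace about $(1+\chi n^{-1/2})/2$. If these operators were freely independent, the edge of the spectrum would be at
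$$2\sqrt{(1+\chi n^{-1/2})(2d-1-\chi n^{-1/2})}.$$
For $k=14$ and $d=15$, the parameters used in [6], this is about $1.0038$ times the Ramanujan threshold. We conjecture that for large fixed $d$ this formula gives $\lambda_2$ up to $o(n^{-1/2})$.

Over a field of odd order there is a similar symmetry, but its trace is a normalized Gauss sum of absolute value $1$ in every dimension. We therefore expect the parity effect to be specific to characteristic two. For applications over $\mathbb F_2$, our results suggest choosing $k$ odd.

## References

1. Adhikari, A., Huang, J.: Dyson Brownian motion for general β and potential at the edge. Probab. Theory Relat. Fields 178 (2020)
2. Ajanki, O., Erdős, L., Krüger, T.: Stability of the matrix Dyson equation and random matrices with correlations. Probab. Theory Relat. Fields 173 (2019)
3. Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix concentration inequalities and free probability. Invent. Math. 234 (2023)
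4. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. 41 (2012)
5. Brailovskaya, T., van Handel, R.: Universality and sharp matrix concentration inequalities. Geom. Funct. Anal. 34 (2024)
6. Caillat-Grenier, G.: Random Schreier graphs as expanders. arXiv:2305.02154
7. Friedman, J.: A proof of Alon's second eigenvalue conjecture and related problems. Mem. Amer. Math. Soc. 195 (2008)
8. Gabber, O., Galil, Z.: Explicit constructions of linear-sized superconcentrators. J. Comput. Syst. Sci. 22 (1981)
9. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bull. Amer. Math. Soc. 43 (2006)
10. Huang, J., McKenzie, T., Yau, H.-T.: Ramanujan property and edge universality of random regular graphs. arXiv:2412.20263
11. Iarrobino, A., Kanev, V.: Power Sums, Gorenstein Algebras, and Determinantal Loci. Lecture Notes in Math. 1721, Springer (1999)
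12. Kaltofen, E., Lobo, A.: On rank properties of Toeplitz matrices over finite fields. Proc. ISSAC (1996)
13. Lehner, F.: Computing norms of free operators with matrix coefficients. Amer. J. Math. 121 (1999)
14. Qiu, Y., Zhen, G.: Spectral measure of large random Helson matrices. arXiv:2405.18796
15. von Soosten, P., Warzel, S.: Random characteristics for Wigner matrices. Electron. Commun. Probab. 24 (2019)
16. Tropp, J.A.: Freedman's inequality for matrix martingales. Electron. Commun. Probab. 16 (2011)
17. Tropp, J.A.: Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365
18. Wang, R., Lau, L.C., Zhou, H.: Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111
19. Young, M.P.: The large sieve for self-dual Eisenstein series of varying levels. arXiv:2208.03358
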